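\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Overshoot of energy-based gradient methods]{Sharp Overshoot and Complexity Exponents for the Logarithmic Energy Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feng and Liu proved that their generalized energy-based adaptive gradient method finds a point with $\|\nabla f\|^2<\epsilon$ in $O(1/\epsilon)$ iterations for base steps $\eta<4/L$, provided a shift parameter $c$ is large. We determine what steps above $2/L$ cost. We consider the scalar method with its default initial energy, on nonnegative $L$-smooth non-convex objectives in unrestricted dimension. For the logarithmic energy, $c\ge1$ and fixed $\kappa=L\eta>2$, the largest possible value of $f(x_k)+c+1$ is of order $(f(x_0)+c+1)^{\Gamma_1(\kappa)}$, where $\Gamma_1(\kappa)>1$ is explicit. The method can stop at a stationary point of this height. For $2<\kappa<4$, large $c\ge f(x_0)$ and small $\epsilon$, its worst-case iteration count is $\Theta(Lc^{\Gamma_1(\kappa)}\sqrt{\log c}/\epsilon)$. In the same range of $\kappa$, every admissible energy needs $\Omega(Lc/\epsilon)$ iterations, and power energies attain this order when $c/f(x_0)$ is large. The proofs rest on a sharp inequality for gradient descent with arbitrary positive steps: up to one boundary term, the objective can rise by only half of what the descent lemma allows.
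\end{abstract}

\maketitle

\section{Introduction}
This paper asks how far the guarantees of Feng and Liu \cite{FL} for energy-based adaptive gradient methods can be improved. The problem is
\[
\min_{x\in\mathbb R^d}f(x),
\]
where $f$ is nonnegative, possibly non-convex, and has an $L$-Lipschitz gradient. Given an energy function $\hat F$, a shift $c>0$ and a base step $\eta>0$, the generalized energy-based adaptive gradient method (gAEGD) is
\begin{equation}\label{method}
r_{k+1}=\frac{r_k}{1+\eta\frac{F_k'}{F_k}\|\nabla f(x_k)\|^2},\qquad
x_{k+1}=x_k-\eta\frac{r_{k+1}}{F_k}\nabla f(x_k),
\end{equation}
with $F_k=\hat F(f(x_k)+c)$ and $F_k'=\hat F'(f(x_k)+c)$. The choice $\hat F(s)=\sqrt s$ gives AEGD \cite{LT}. The choice $\hat F(s)=\log(s+1)$ gives ALEGD, the variant favored by the experiments in \cite{FL}. Throughout, we use the default initial energy $r_0=F_0$ and write $\kappa=L\eta$.

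\begin{assumption}\label{ass}
The function $\hat F:\mathbb R^+\to\mathbb R^+$ is smooth, concave and unbounded, and $\hat F'>0$. We call such an energy admissible.
\end{assumption}

The analysis in \cite{FL} is built on an estimate for the gap between $F_k$ and $r_k$. In our setting, \cite[Theorem 2.2]{FL} gives
\begin{equation}\label{gap}
F_k-r_k\le\frac{\kappa F_0^2}{4\hat F(c)}\qquad\text{for all }k\ge0 .
\end{equation}
For large $c$ this has two consequences. First, $r_k$ stays away from zero whenever $\kappa<4$, which is twice the range available to gradient descent. Second, $F_k/F_0$ is at most about $1+\kappa/4$. The resulting bound on the objective enters the constant in the $O(1/\epsilon)$ complexity estimate \cite[Theorem 3.6]{FL}. For ALEGD with $2<\kappa<4$, that estimate reads
\begin{equation}\label{old}
O\big(L\,c^{1+\kappa/4}\log c\,/\,\epsilon\big).
\end{equation}
Gradient descent with step $1/L$ needs only $O(Lf(x_0)/\epsilon)$ iterations. It is therefore natural to ask whether the power of $c$ in \eqref{old} is needed, and if so, which power is correct.

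\subsection{Main Contribution}
Let
\begin{equation}\label{D}
\delta(h)=\frac{h(h-2)}4,\qquad
D(h)=\begin{cases}\log(h-1),&2\le h\le h_*,\\ \delta(h),&\text{otherwise},\end{cases}
\end{equation}
where $h_*\approx2.874$ is the root of $\delta(h)=\log(h-1)$ in $(2,\infty)$. For $h\ge2$ we have $D(h)=\max\{\delta(h),\log(h-1)\}$. For $\kappa>2$ define
\begin{equation}\label{Gamma}
\Gamma_0(\kappa)=\exp\int_2^\kappa\frac{\delta(h)}{\kappa+\delta(h)}\frac{dh}h,\qquad
\Gamma_1(\kappa)=\exp\int_2^\kappa\frac{D(h)}{\kappa+D(h)}\frac{dh}h .
\end{equation}
Then $1<\Gamma_0<\Gamma_1$, and both are asymptotic to $\sqrt\kappa/2$ as $\kappa\to\infty$. Table \ref{tab} lists some values. In the results below, $\kappa$ is fixed and the worst case ranges over all dimensions.

\begin{itemize}
\item \textbf{A sharp ascent inequality.} A gradient step of size $h/L$ raises $f$ by at most $2\delta(h)\|\nabla f\|^2/L$, by the descent lemma. Along a trajectory with arbitrary positive steps, the factor $2$ can be removed at the price of one boundary term. The coefficient $\delta(h)$ is optimal for every $h\ge2$ (Theorems \ref{ascent} and \ref{realize}).

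\item \textbf{An overshoot common to all energies.} For $\kappa>2$ and every admissible energy, $F_k/F_0$ can come arbitrarily close to $\Gamma_0(\kappa)$ along a run with arbitrarily small gradients. For such runs, and $c\ge f(x_0)$, this factor is sharp (Theorem \ref{general}).

\item \textbf{The overshoot exponent of ALEGD.} For $\kappa>2$ and $c\ge1$, the worst-case value of $f(x_k)+c+1$ is $(f(x_0)+c+1)^{\Gamma_1(\kappa)}$ up to constant factors. No bound on the gradients is assumed (Theorem \ref{overshoot}).

\item \textbf{Tight complexity.} Let $2<\kappa<4$, let $c\ge f(x_0)$ be large and let $\epsilon$ be small. Then \eqref{old} can be improved to $Lc^{\Gamma_1(\kappa)}\sqrt{\log c}/\epsilon$, and no further (Theorem \ref{rate}). If also $c/f(x_0)$ is large, power energies have complexity $\Theta(Lc/\epsilon)$, which is the best order among admissible energies (Theorem \ref{allrate}). In this regime ALEGD is worse than AEGD, in the worst case, by an unbounded factor.
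\end{itemize}

\begin{table}[ht]
\centering
\caption{Rounded values of \eqref{Gamma} and of the bound obtained from \eqref{gap} as $c\to\infty$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\kappa$&$\Gamma_0(\kappa)$&$\Gamma_1(\kappa)$&$1+\kappa/4$\\
\midrule
3&1.037&1.044&1.75\\
4&1.103&1.108&2\\
10&1.522&1.526&3.5\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
AEGD is due to Liu and Tian \cite{LT}, and related scalar auxiliary variable methods are analyzed in \cite{LSZ}. For general energies, the best bounds on overshoot and complexity known to us are \cite[Lemma 3.1 and Theorem 3.6]{FL}. The oracle lower bound $\Omega(Lf(x_0)/\epsilon)$ of Carmon et al.\ \cite{CDHS} shows that the order in $\epsilon$ is optimal, but it says nothing about $c$ or $\hat F$.

The cost of an initial stage with long steps has been studied for other methods. Ward, Wu and Bottou \cite{WWB} bound the rise of the objective under AdaGrad-Norm by the descent lemma. Yang et al.\ \cite{YLFH} prove an exponential lower bound for untuned gradient descent with decaying steps. Their iterates first grow on a quadratic and then meet a nearly flat region. Our lower bounds follow the same plan of climbing and then moving slowly. The new task is to find the best way to climb for a given expenditure of energy.

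Exact non-convex rates for gradient descent were obtained by Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ}, and for all constant steps in $(0,2/L)$ by Rotaru, Glineur and Patrinos \cite{RGP}. The latter work uses inequalities between iterates up to two steps apart. Our ascent inequality is sharp in the complementary range, and its proof combines inequalities between all pairs of iterates.

Several of our tools are known. Inequality \eqref{interp} below is the interpolation condition for smooth functions \cite{THG}. Our potentials are finite versions of the Moreau envelope, which Davis and Drusvyatskiy \cite{DD} use as a potential in weakly convex optimization. Prescribing a trajectory through orthogonal directions and then interpolating it is a standard route to lower bounds; see \cite{DS}. The formula for the interpolant is of Lasry--Lions type \cite{LL,DHLL}.

\subsection{Organization}
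Section \ref{sec:method} proves the ascent inequalities and constructs objectives that attain them. Section \ref{sec:over} determines the overshoot, and Section \ref{sec:rates} the iteration complexity. Section \ref{sec:disc} discusses the scope of the results.

\subsection{Notations}
We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $t_+=\max\{t,0\}$. The class $C^{1,1}_L$ consists of functions with $L$-Lipschitz gradient. The substitution $x\mapsto\sqrt L\,x$ replaces $(L,\eta,\epsilon)$ by $(1,\kappa,\epsilon/L)$, so \emph{we take $L=1$ from now on}. Then \eqref{method} becomes
\begin{equation}\label{norm}
x_{k+1}=x_k-h_kg_k,\qquad h_k=\kappa\frac{r_{k+1}}{F_k},\qquad r_k-r_{k+1}=h_kF_k'\|g_k\|^2 .
\end{equation}
For $\Delta>0$, let $\mathcal C_\Delta$ be the set of all $f\in C^{1,1}_1(\mathbb R^d)$, $d\ge1$, with $f\ge0$ and $f(x_0)=\Delta$, where $x_0=0$. The worst-case iteration count is
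\[
\mathcal T_\epsilon=\sup_{f\in\mathcal C_\Delta}\ \inf\{k:\|g_k\|^2<\epsilon\}.
\]
The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. The same applies to constants in $O(\cdot)$. Concavity and positivity of $\hat F$ give
\begin{equation}\label{conc}
s\hat F'(s)\le\hat F(s),\qquad \hat F(s+t)\le(1+t/s)\hat F(s)\qquad(s>0,\ t\ge0).
\end{equation}

\section{Method}\label{sec:method}
This section concerns gradient descent $x_{k+1}=x_k-h_kg_k$ with arbitrary steps $h_k>0$. The energy plays no role yet.

\subsection{Ascent inequalities}
Let $f\in C^{1,1}_1(\mathbb R^d)$. To each iterate we attach
\begin{equation}\label{U}
\begin{gathered}
a_k=x_k-g_k,\qquad b_k=x_k+g_k,\qquad A_k=f_k-\tfrac12\|g_k\|^2,\\
U_k(y)=A_k+\tfrac14\|y-a_k\|^2 .
\end{gathered}
\end{equation}
Direct substitution gives
\begin{equation}\label{values}
\begin{gathered}
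U_k(b_k)=f_k+\tfrac12\|g_k\|^2,\qquad U_k(x_k)=f_k-\tfrac14\|g_k\|^2,\\
U_k(x_{k+1})=U_k(x_k)+\delta(h_k)\|g_k\|^2 .
\end{gathered}
\end{equation}
The quadratic lower bound on $f$ at $x_k$ and the quadratic upper bound at $x_j$ can be written as
\begin{equation}\label{sandwich}
U_k(b_k)-\tfrac12\|z-b_k\|^2\le f(z)\le A_j+\tfrac12\|z-a_j\|^2\qquad(z\in\mathbb R^d).
\end{equation}
Taking $z=(a_j+b_k)/2$ yields
\begin{equation}\label{interp}
U_j(b_k)\ge U_k(b_k)\qquad\text{for all }j,k.
\end{equation}

\begin{lemma}\label{key}
If $V$ is a convex combination of finitely many $U_j$, then
\[
V(x_{k+1})-U_k(x_{k+1})\le(1+h_k)\big(V(x_k)-U_k(x_k)\big).
\]
\end{lemma}
\begin{proof}
The function $V-U_k$ is affine, and it is nonnegative at $b_k$ by \eqref{interp}. The claim follows from $(1+h_k)x_k=h_kb_k+x_{k+1}$.
\end{proof}

\begin{theorem}[Ascent inequality]\label{ascent}
For every $f\in C^{1,1}_1(\mathbb R^d)$, all positive steps and all $N\ge1$,
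\begin{equation}\label{half}
f_N-f_0\le\sum_{k=0}^{N-1}\delta(h_k)\|g_k\|^2+\frac14\max_{k<N}\|x_{k+1}-x_k\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Set $V_0=U_0$ and $V_{k+1}=(V_k+h_kU_k)/(1+h_k)$. By Lemma \ref{key},
\[
(V_{k+1}-U_k)(x_{k+1})=\frac{(V_k-U_k)(x_{k+1})}{1+h_k}\le(V_k-U_k)(x_k).
\]
With \eqref{values} this gives $V_{k+1}(x_{k+1})\le V_k(x_k)+\delta(h_k)\|g_k\|^2$. Hence
\begin{equation}\label{VN}
V_N(x_N)\le f_0-\tfrac14\|g_0\|^2+\sum_{k<N}\delta(h_k)\|g_k\|^2 .
\end{equation}
The vectors $p_k=2\nabla V_k(x_k)$ satisfy $p_0=g_0$ and
\[
p_{k+1}=\frac{p_k+h_kg_k}{1+h_k}-h_kg_k=\frac{p_k+h_k(x_{k+1}-x_k)}{1+h_k}.
\]
Thus $p_N$ is a convex combination of $g_0$ and the displacements, so
\[
\|p_N\|^2\le\|g_0\|^2+\max_{k<N}\|x_{k+1}-x_k\|^2 .
\]
Finally, \eqref{interp} gives
\[
f_N+\tfrac12\|g_N\|^2\le V_N(b_N)=V_N(x_N)+\tfrac12\langle p_N,g_N\rangle+\tfrac14\|g_N\|^2 .
\]
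Therefore $f_N\le V_N(x_N)+\frac14\|p_N\|^2$, and \eqref{half} follows from \eqref{VN}.
\end{proof}

When the gradients grow geometrically, the boundary term in \eqref{half} is as large as the sum. For the logarithmic energy we therefore need a multiplicative version. For $h\ge2$ and $0\le\xi\le2$ put
\begin{equation}\label{q}
q_h(\xi)=\int_{-1/4}^{\delta(h)-1/4}\frac{d\tau}{1+\tau\xi},
\qquad\text{so that}\qquad
\xi\,q_h(\xi)=\log\Big(1+\frac{\delta(h)\xi}{1-\xi/4}\Big).
\end{equation}
The integrand is convex in $\xi$, and $q_h(0)=\delta(h)$, $q_h(2)=\log(h-1)$. Consequently
\begin{equation}\label{qmax}
\max_{0\le\xi\le2}q_h(\xi)=D(h).
\end{equation}

\begin{lemma}[Logarithmic ascent]\label{logascent}
Suppose $f\in C^{1,1}_1(\mathbb R^d)$ is positive, and let $u_k=\min_{j\le k}U_j(x_k)$. Then $f_k/2\le u_k\le f_k$, and
\[
\log u_{k+1}-\log u_k\le D(h_k)\frac{\|g_k\|^2}{f_k}.
\]
\end{lemma}
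\begin{proof}
By \eqref{sandwich}, $A_j\ge f(a_j)>0$ and $f_k\le A_j+\frac12\|x_k-a_j\|^2\le2U_j(x_k)$. Write $h=h_k$ and $\xi=\|g_k\|^2/f_k\in[0,2]$, and set
\[
X=U_k(x_k)=f_k(1-\xi/4),\qquad Y=U_k(x_{k+1})=X+\delta(h)\xi f_k .
\]
Then $f_k/2\le u_k\le X\le f_k$. Lemma \ref{key}, applied to a $U_j$ that attains $u_k$, gives
\begin{equation}\label{urec}
u_{k+1}\le Y-(1+h)(X-u_k).
\end{equation}

\textbf{Case 1:} $Y\le(1+h)X$. Then \eqref{urec} gives $u_{k+1}\le(Y/X)u_k$. If $h\ge2$, then $\log(Y/X)=\xi q_h(\xi)\le D(h)\xi$ by \eqref{qmax}. If $h<2$, then $\delta(h)<0$ and $\log(Y/X)\le\delta(h)\xi/(1-\xi/4)\le D(h)\xi$.

\textbf{Case 2:} $Y>(1+h)X$. Since $Y/X\le\max\{1,(h-1)^2\}$, we must have $h>3$. Hence $z=\delta(h)\xi=(Y-X)/f_k$ exceeds $3X/f_k\ge3/2$. By \eqref{urec},
\[
u_{k+1}\le u_k+Y-X\le(1+2z)u_k\le e^zu_k ,
\]
because $1+2z\le e^z$ for $z\ge3/2$.
\end{proof}

\subsection{Worst-case objectives}
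We now show that the steps and the gradient norms can be prescribed with much freedom, while the objective rises at the rate $\delta$.

\begin{theorem}[Realization]\label{realize}
Let $h_0,\dots,h_{N-1}\ge2$, let $\gamma_0,\dots,\gamma_N\ge0$ and let $\sigma_0,\dots,\sigma_{N-1}\ge0$ satisfy
\begin{equation}\label{admissible}
\gamma_{k+1}^2=(h_k-1)^2\gamma_k^2-\sigma_k^2\quad(k<N),\qquad
\sigma_{k+1}^2\le3(h_k-1)\sigma_k^2\quad(k<N-1).
\end{equation}
Let $A_0\in\mathbb R$ and $A_{k+1}=A_k+\sigma_k^2/4$. There is $f\in C^{1,1}_1(\mathbb R^{N+1})$ with $f\ge A_0$ such that gradient descent from $x_0=0$ with steps $h_k$ satisfies
\[
\|g_k\|=\gamma_k,\qquad f_k=A_k+\tfrac12\gamma_k^2\qquad(0\le k\le N).
\]
In particular,
\begin{equation}\label{exact}
f_{k+1}-\tfrac14\gamma_{k+1}^2=f_k-\tfrac14\gamma_k^2+\delta(h_k)\gamma_k^2 .
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1: The trajectory.} Let $\mathbf e_0,\dots,\mathbf e_N$ be an orthonormal basis. Define vectors backwards in time by
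\[
g_N=\gamma_N\mathbf e_N,\qquad g_k=\frac{\sigma_k\mathbf e_k-g_{k+1}}{h_k-1}.
\]
Then $g_k\in\operatorname{span}\{\mathbf e_k,\dots,\mathbf e_N\}$, and $\|g_k\|=\gamma_k$ by \eqref{admissible}. Put $x_{k+1}=x_k-h_kg_k$, and define $a_k,b_k,U_k$ by \eqref{U} with the given numbers $A_k$. We have
\[
a_k-a_{k+1}=\sigma_k\mathbf e_k,\qquad b_k=a_k+2g_k .
\]

\textbf{Step 2: The data satisfy \eqref{interp}.} If $j<k$, then $a_k-a_j$ is orthogonal to $g_k$ and $A_k-A_j=\frac14\|a_k-a_j\|^2$. Thus $U_j(b_k)=U_k(b_k)$. If $j>k$, then
\begin{align*}
U_j(b_k)-U_k(b_k)&=A_j-A_k+\tfrac14\|a_k-a_j\|^2+\langle g_k,a_k-a_j\rangle\\
&=\sum_{i=k}^{j-1}\sigma_i^2\Big(\frac12+(-1)^{i-k}\pi_i\Big),\qquad \pi_i=\prod_{l=k}^i\frac1{h_l-1}.
\end{align*}
A term can be negative only if $i-k$ is odd and $\pi_i>1/2$. We pair such a term with its predecessor. The number $\pi=\pi_{i-1}$ satisfies $\pi_i\le\pi\le1/(h_{i-1}-1)\le1$, so \eqref{admissible} gives $\sigma_i^2\le3\sigma_{i-1}^2/\pi$. The sum of the pair is therefore at least
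\[
\sigma_{i-1}^2\Big(\frac12+\pi-\frac3\pi\Big(\pi-\frac12\Big)\Big)=\sigma_{i-1}^2\frac{(1-\pi)(3-2\pi)}{2\pi}\ge0 .
\]

\textbf{Step 3: The function.} Define
\[
f(x)=\max_y\Big\{\min_{0\le j\le N}U_j(y)-\tfrac12\|y-x\|^2\Big\}.
\]
Choosing $y=x$ shows that $f\ge A_0$. The function $f+\frac12\|\cdot\|^2$ is the convex conjugate of $\frac12\|\cdot\|^2-\min_jU_j$, which is $\frac12$-strongly convex. Hence $f+\frac12\|\cdot\|^2$ is convex with $2$-Lipschitz gradient, that is, $f\in C^{1,1}_1$. Moreover $\nabla f(x)=y(x)-x$, where $y(x)$ is the maximizer.

The point $b_k$ maximizes $U_k(y)-\frac12\|y-x_k\|^2$. We have $\min_jU_j\le U_k$ everywhere, with equality at $b_k$ by Step 2. So $y(x_k)=b_k$, which gives $\nabla f(x_k)=g_k$ and $f(x_k)=A_k+\frac12\gamma_k^2$. Identity \eqref{exact} now follows from \eqref{admissible}.
\end{proof}

\begin{remark}\label{constant}
Let the steps be nonincreasing and at least $2$. Then $\gamma_k^2=\epsilon$ and $\sigma_k^2=4\delta(h_k)\epsilon$ satisfy \eqref{admissible}, and we obtain a run with
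\[
\|g_k\|^2=\epsilon,\qquad f_{k+1}=f_k+\delta(h_k)\epsilon,\qquad f\ge f_0-\epsilon/2 .
\]
Taking a constant step and letting $N\to\infty$ shows that the coefficient $\delta(h)$ in \eqref{half} cannot be lowered for any $h\ge2$.
\end{remark}

In gAEGD, the step $h_k$ depends only on the values and gradient norms up to time $k$. We may thus generate the numbers $A_k,\gamma_k,r_k,h_k$ recursively, choosing $\sigma_k$ as we go. If $h_k\ge2$ and \eqref{admissible} holds, then by induction gAEGD reproduces these numbers on the function of Theorem \ref{realize}.

\section{Overshoot theory: non-convex optimization}\label{sec:over}
Fix $\kappa>2$. The inequalities of Section \ref{sec:method} bound the gain in $F_k$ per unit of energy spent. The relevant slopes are
\[
\Lambda_0(h)=\frac{(h-2)_+}4,\qquad \Lambda_1(h)=\frac{D(h)}h,\quad \Lambda_1(0)=-\frac12 .
\]
Both are nondecreasing and Lipschitz on $[0,\infty)$, vanish at $h=2$, and satisfy $h\Lambda(h)\ge-1/4$. For $\Lambda\in\{\Lambda_0,\Lambda_1\}$ let
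\[
J(h)=\exp\int_2^h\frac{\Lambda(t)}{\kappa+t\Lambda(t)}\,dt,\qquad\Gamma=J(\kappa).
\]
Thus $\Gamma$ is $\Gamma_0$ or $\Gamma_1$, respectively. The map $h\mapsto h\Gamma/(\kappa J(h))$ has derivative $\Gamma/[J(h)(\kappa+h\Lambda(h))]>0$. It is therefore a $C^1$ diffeomorphism of $[0,\kappa]$ onto $[0,1]$. Let $H$ be its inverse, and define the \emph{profile} $\varphi(\rho)=\Gamma/J(H(\rho))$. Then
\begin{equation}\label{profile}
\begin{gathered}
H(\rho)=\frac{\kappa\rho}{\varphi(\rho)},\qquad\varphi'(\rho)=-\Lambda(H(\rho)),\qquad\varphi(1)=1,\\
\Gamma-C(H(\rho)-2)^2\le\varphi(\rho)\le\Gamma .
\end{gathered}
\end{equation}
Put $m=\min\varphi\in(0,1]$. We first compare a discrete run with the profile.

\begin{lemma}[Comparison]\label{compare}
Let $0<\omega\le m/2$. Suppose that positive numbers $r_k,F_k$ with $r_0=F_0$, the steps $h_k=\kappa r_{k+1}/F_k$, and real numbers $E_k$ satisfy
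\[
0\le r_k-r_{k+1}\le\omega F_0h_k\quad(k<N),\qquad|E_k-F_k|\le\omega F_0\quad(k\le N).
\]
Let $\zeta_k=E_{k+1}-E_k-\Lambda(h_k)(r_k-r_{k+1})$.

(1) Suppose that, for all $k<N$, we have $\zeta_k\le0$, and $E_{k+1}\le mF_0$ whenever $F_k<mF_0/2$. Then $F_N\le F_0\varphi(r_N/F_0)+C\omega F_0$.

(2) If $F_k\ge mF_0/2$ for all $k<N$, then $|F_N-F_0\varphi(r_N/F_0)|\le C\omega F_0+C\sum_{k<N}|\zeta_k|$.
\end{lemma}
\begin{proof}
By homogeneity we may take $F_0=1$. Let $z_k=E_k-\varphi(r_k)$, so $|z_0|\le\omega$. Suppose $F_k\ge m/2$. Then $h_k\le C$ and $r_k-r_{k+1}\le C\omega$. For $r\in[r_{k+1},r_k]$ we get $H(r)=\kappa r_{k+1}/\varphi(r_k)+O(\omega)$. Integrating the equation for $\varphi'$ gives
\begin{equation}\label{z}
z_{k+1}-z_k=\zeta_k+B_k(r_k-r_{k+1}),\quad
B_k=\Lambda\Big(\frac{\kappa r_{k+1}}{F_k}\Big)-\Lambda\Big(\frac{\kappa r_{k+1}}{\varphi(r_k)}\Big)+O(\omega).
\end{equation}
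Here $|B_k|\le C\min\{1,|z_k|+\omega\}$. Since $\sum_k(r_k-r_{k+1})\le1$, the discrete Gronwall inequality proves (2).

For (1) there are three possibilities. If $z_k\ge0$, then $F_k\ge\varphi(r_k)-\omega\ge m/2$. Monotonicity of $\Lambda$ gives $B_k\le C\omega$, so $z_{k+1}\le z_k+C\omega(r_k-r_{k+1})$. If $z_k<0$ and $F_k\ge m/2$, then \eqref{z} gives $z_{k+1}\le C\omega$. If $F_k<m/2$, then $z_{k+1}\le0$ by hypothesis. Together these imply $z_N\le C\omega$.
\end{proof}

\subsection{General energies}
For runs with small gradients, the largest overshoot does not depend on the energy function.

\begin{theorem}\label{general}
Let $\hat F$ satisfy Assumption \ref{ass}, and let $\kappa>2$ and $c,\Delta,G>0$.

(1) For each $\theta>0$ there are $f\in\mathcal C_\Delta$ and $N$ such that $\|g_k\|\le G$ for all $k\le N$ and $F_N\ge(\Gamma_0(\kappa)-\theta)F_0$.

(2) If $c\ge\Delta$, $f\in\mathcal C_\Delta$ and $\|g_k\|\le G$ for all $k\le N$, then $F_N\le(\Gamma_0(\kappa)+CG^2/c)F_0$.
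\end{theorem}
\begin{proof}
We use $\Lambda=\Lambda_0$. Then $m=1$, and $\varphi(\rho)=\Gamma_0$ whenever $H(\rho)\le2$.

(1) Let $0<\epsilon\le\min\{G^2,2\Delta\}$. Generate $r_k$ and $h_k$ from \eqref{norm} and
\begin{equation}\label{slow}
\|g_k\|^2=\epsilon,\qquad f_0=\Delta,\qquad f_{k+1}=f_k+\delta(h_k)\epsilon,
\end{equation}
up to the first index $N$ with $h_N<2$. For $k<N$ we have $F_0\le F_k\le\kappa F_0/2$. As $\hat F$ is unbounded, $f_k+c$ stays in a compact interval independent of $\epsilon$. Hence $r_k-r_{k+1}\ge2F_k'\epsilon$ is bounded below, and $N$ is finite. The steps decrease, so by Remark \ref{constant} this run occurs for some $f\in\mathcal C_\Delta$.

Now let $\epsilon\to0$, and apply Lemma \ref{compare}(2) with $E_k=F_k$ and $\omega=\epsilon/c$. Its hypotheses hold by \eqref{conc}. Since $\hat F'$ is positive and continuous, we have, uniformly in $k$,
\[
\zeta_k=F_{k+1}-F_k-F_k'\delta(h_k)\epsilon=o(r_k-r_{k+1}).
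\]
So $F_N=F_0\varphi(r_N/F_0)+o(1)$. Together with $h_N<2$ this gives $H(r_N/F_0)\le2+o(1)$. Hence $F_N\to\Gamma_0F_0$.

(2) By \eqref{conc}, $F_k\ge\hat F(c)\ge F_0/2$. Thus $h_k\le2\kappa$ and $\|x_{k+1}-x_k\|\le2\kappa G$. Let $\omega=\kappa^2G^2/c$. If $\omega>1/2$, the claim follows from \eqref{gap}. Otherwise set
\[
\tilde f_k=\kappa^2G^2+\min_{j\le k}\Big\{f_j+\sum_{i=j}^{k-1}\delta(h_i)_+\|g_i\|^2\Big\},\qquad E_k=\hat F(\tilde f_k+c).
\]
Theorem \ref{ascent}, started at each $x_j$, gives $f_k\le\tilde f_k\le f_k+\kappa^2G^2$. Since $F_k'\le\hat F'(c)\le F_0/c$, we obtain $0\le E_k-F_k\le\omega F_0$ and $r_k-r_{k+1}\le\omega F_0h_k$. Also $\tilde f_{k+1}\le\tilde f_k+\delta(h_k)_+\|g_k\|^2$. By concavity and $\tilde f_k\ge f_k$,
\[
E_{k+1}-E_k\le F_k'\,\delta(h_k)_+\|g_k\|^2=\Lambda_0(h_k)(r_k-r_{k+1}).
\]
Lemma \ref{compare}(1) completes the proof.
\end{proof}

\subsection{The logarithmic energy}
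For ALEGD we use $\Lambda=\Lambda_1$ and write
\[
s_k=f_k+c+1,\qquad S=s_0=\Delta+c+1,\qquad\ell=\log S,\qquad\xi_k=\frac{\|g_k\|^2}{s_k}\in[0,2].
\]
Then $F_k=\log s_k$, $r_0=\ell$ and $r_k-r_{k+1}=h_k\xi_k$.

The maximum in \eqref{qmax} is attained at $\xi=0$ when $h\ge h_*$, and at $\xi=2$ when $h\le h_*$. Our example therefore keeps its gradients small until the step falls to $h_*$. It then lets them grow almost as on a quadratic, and it makes them small again just before the step reaches $2$.

\begin{lemma}\label{example}
Let $\kappa>2$ and $0<\epsilon\le\min\{1,2\Delta\}$, and suppose $S$ exceeds a constant depending only on $\kappa$.

(1) For some $f\in\mathcal C_\Delta$, ALEGD reaches an iterate with $g_k=0$ and $s_k\ge S^{\Gamma_1}/C$.

(2) For some $f\in\mathcal C_\Delta$, we have $\|g_k\|^2\ge\epsilon$ and $h_k>2$ for all $k<S^{\Gamma_1}\sqrt\ell/(C\epsilon)$.
\end{lemma}
\begin{proof}
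\textbf{Step 1: The recursion.} We construct $f+c+1$ by Theorem \ref{realize}, starting from $\gamma_0^2=\epsilon$ and $A_0=S-\epsilon/2\ge c+1$. Thus $s_k=A_k+\gamma_k^2/2$ and $\xi_k=\gamma_k^2/s_k$. Let
\[
X_k=s_k-\tfrac14\gamma_k^2\in[s_k/2,s_k],\qquad E_k=\log X_k,\qquad t_k=\kappa r_k/E_k .
\]
We stop at the first index $N$ with $t_N\le2+\ell^{-1/2}$. For $k<N$ we choose
\begin{equation}\label{rule}
\sigma_k^2=\begin{cases}
4\delta(h_k)\epsilon,&t_k>h_*,\\
\gamma_k^2/\ell^2,&2+2\ell^{-1/2}<t_k\le h_*,\\
\min\{3\sigma_{k-1}^2,\ (h_k-1)^2\gamma_k^2-\epsilon\},&t_k\le2+2\ell^{-1/2}.
\end{cases}
\end{equation}
The updates of $A_k$ and $\gamma_k$ give $X_{k+1}=X_k+\delta(h_k)\gamma_k^2$.

As long as the earlier steps are at least $2$, the sequence $E_k$ is nondecreasing. Hence $E_k\ge\ell-\log2$ and $h_k\le t_k\le t_0\le C$. Each of $r_k-r_{k+1}$, $F_k-E_k$ and $E_{k+1}-E_k$ is then at most $C\xi_k$. By induction, for large $\ell$ and all $k<N$,
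\begin{equation}\label{slowt}
0\le t_k-h_k\le\frac{C\xi_k}\ell,\qquad 0\le t_k-t_{k+1}\le\frac{C\xi_k}\ell,\qquad h_k\ge2+\frac1{2\sqrt\ell}.
\end{equation}
It follows that
\begin{equation}\label{cons}
\delta(h_k)\ge\frac1{4\sqrt\ell},\qquad\delta(h_{k+1})\le3\delta(h_k)\quad(k<N-1),\qquad\sum_{k<N}\xi_k\le\frac\ell2 .
\end{equation}
The three rules in \eqref{rule} apply on consecutive ranges $[0,k_1)$, $[k_1,k_2)$ and $[k_2,N)$. The first range may be empty. The other two are nonempty, by \eqref{slowt} and $t_0\ge\kappa$.

The first rule keeps $\gamma_k^2=\epsilon$. The second multiplies $\gamma_k^2$ by $1+4\delta(h_k)-\ell^{-2}\ge1$. The third keeps $\gamma_{k+1}^2\ge\epsilon$. So the recursion is well defined and $\gamma_k^2\ge\epsilon$ throughout. Since $E_k\le\kappa\ell/2$ for $k<N$, the numbers $\xi_k$ are bounded below, and $N$ is finite.

We check the inequality in \eqref{admissible}. In the first range, and at the passage to the second, it follows from \eqref{cons}. In the second range $\sigma_{k+1}^2/\sigma_k^2\le(h_k-1)^2\le3(h_k-1)$, because $h_k\le h_*$. The third rule enforces it directly. Thus the run occurs for some $f\in\mathcal C_\Delta$.

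\textbf{Step 2: The height at time $k_2$.} We apply Lemma \ref{compare}(2) up to time $k_2$, with $\omega=2/\ell$. By \eqref{q},
\[
\zeta_k=\xi_k\big(q_{h_k}(\xi_k)-D(h_k)\big),\qquad|q_{h_k}'|\le C\delta(h_k)\ \text{ on }[0,2].
\]
For $k<k_1$ we have $\xi_k\le2/S$ and $h_k\ge h_*-C/\ell$. Both $q_{h_k}(\xi_k)$ and $D(h_k)$ are then $\delta(h_k)+O(1/\ell)$, so $|\zeta_k|\le C\xi_k/\ell$.

For $k_1\le k<k_2$ we have $D(h_k)=q_{h_k}(2)$ and $2-\xi_k=2A_k/s_k$. By \eqref{cons}, $\sum_{j<k}\gamma_j^2\le4\sqrt\ell\,X_k$, and hence $A_k\le A_{k_1}+\ell^{-3/2}s_k$. Since $X_kX_{k+1}\le Cs_k^2$, we obtain
\[
|\zeta_k|\le C\delta(h_k)\xi_k\frac{A_k}{s_k}\le CA_{k_1}\Big(\frac1{X_k}-\frac1{X_{k+1}}\Big)+C\ell^{-3/2}\xi_k .
\]
Summing, and using $A_{k_1}\le X_{k_1}$ and \eqref{cons}, gives $\sum_{k<k_2}|\zeta_k|\le C$.

With $\rho=r_{k_2}/\ell$, Lemma \ref{compare}(2) now yields $E_{k_2}=\ell\varphi(\rho)+O(1)$. Hence $H(\rho)=t_{k_2}+O(1/\ell)=2+O(\ell^{-1/2})$. By \eqref{profile}, $\ell\varphi(\rho)\ge\Gamma_1\ell-C$. Therefore
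\begin{equation}\label{height}
s_k\ge X_k\ge X_{k_2}\ge S^{\Gamma_1}/C\qquad(k_2\le k\le N).
\end{equation}

\textbf{Step 3: The return to small gradients.} For $k\ge k_2-1$ we have $(h_k-1)^2\le3/2$. The ratio $\sigma_k^2/\gamma_k^2$ equals $\ell^{-2}$ at $k=k_2-1$, and afterwards it never exceeds $3/2$. It at least doubles whenever the first entry attains the minimum in \eqref{rule}. So the second entry attains it at some index $k_3\le k_2+C\log\ell$. This happens before the recursion stops, since \eqref{slowt} gives $t_k\ge2+\frac32\ell^{-1/2}$ up to time $k_3+1$.

The same argument applies if $\epsilon$ is replaced by $0$ in the third rule. In that variant $\gamma_{k_3+1}=0$. Ending the construction there and using \eqref{height} proves (1).

With \eqref{rule} as written, $\gamma_{k_3+1}^2=\epsilon$ and $\sigma_{k_3}^2\ge4\delta(h_{k_3})\epsilon$. By \eqref{cons} and induction, the second entry attains the minimum at all later times. So $\gamma_k^2=\epsilon$ for $k_3<k\le N$. By \eqref{slowt} and \eqref{height}, each of these steps lowers $t_k$ by at most $C\epsilon/(\ell S^{\Gamma_1})$. Together they lower it by at least $\frac12\ell^{-1/2}$. Hence $N\ge S^{\Gamma_1}\sqrt\ell/(C\epsilon)$, which proves (2).
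\end{proof}

We can now state the sharp overshoot bound.

\begin{theorem}[Overshoot of ALEGD]\label{overshoot}
Let $\hat F(s)=\log(s+1)$, $\kappa>2$, $c\ge1$ and $\Delta>0$. Then
\[
\frac1C(\Delta+c+1)^{\Gamma_1(\kappa)}\le\sup_{f\in\mathcal C_\Delta}\ \sup_{k\ge0}\ (f_k+c+1)\le C(\Delta+c+1)^{\Gamma_1(\kappa)}.
\]
The lower bound remains true if only iterates with $\nabla f(x_k)=0$ are counted.
\end{theorem}
\begin{proof}
Suppose first that $\ell$ is below a constant depending on $\kappa$. Then the upper bound follows from \eqref{gap} and $\hat F(c)\ge\log2$, and the lower bound holds for the constant function. So let $\ell$ be large. The lower bound is Lemma \ref{example}(1).

For the upper bound, apply Lemma \ref{logascent} to $f+c+1$ and put $E_k=\log u_k$. Then $|E_k-F_k|\le\log2$ and
\[
E_{k+1}-E_k\le D(h_k)\xi_k=\Lambda_1(h_k)(r_k-r_{k+1}).
\]
The descent lemma gives $s_{k+1}\le(1+h_k^2)s_k$, and $h_k\le\kappa\ell/\log2$. So $F_k<m\ell/2$ implies $E_{k+1}\le m\ell/2+C\log\ell\le m\ell$. Lemma \ref{compare}(1), with $\omega=2/\ell$, yields
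\begin{equation}\label{envelope}
\log s_k\le\ell\,\varphi(r_k/\ell)+C\le\Gamma_1\ell+C\qquad\text{for all }k,
\end{equation}
as required.
\end{proof}

\section{Convergence rates}\label{sec:rates}
We turn to iteration counts. The first result shows that no admissible energy removes the dependence on $c$ once $\kappa>2$.

\begin{theorem}\label{allrate}
Let $\kappa>2$ and $0<\epsilon\le2\Delta$.

(1) For every $\hat F$ satisfying Assumption \ref{ass} and every $c>0$,
\[
\mathcal T_\epsilon\ge\frac{4\log(\kappa/2)}{\kappa(\kappa+2)}\cdot\frac c\epsilon .
\]

(2) Let $\hat F(s)=s^p$ with $0<p\le1$. If $\kappa<4$ and $c/\Delta$ exceeds a constant depending only on $\kappa$, then $\mathcal T_\epsilon\le C_pc/\epsilon$, where $C_p$ depends only on $\kappa$ and $p$.
\end{theorem}
\begin{proof}
(1) Consider the run \eqref{slow}, for which $\|g_k\|^2=\epsilon$ when $k\le N$. By \eqref{conc},
\[
\frac{r_k}{r_{k+1}}\le e^{\kappa\epsilon/c}\quad(k\le N),\qquad
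\frac{F_{k+1}}{F_k}\le e^{\delta(\kappa)\epsilon/c}\quad(k<N).
\]
Therefore
\[
2>h_N\ge\kappa\exp\big(-(N+1)(\kappa+\delta(\kappa))\epsilon/c\big).
\]
The claim follows from $\mathcal T_\epsilon\ge N+1$ and $\kappa+\delta(\kappa)=\kappa(\kappa+2)/4$.

(2) We have $F_0\le(1+\Delta/c)\hat F(c)$ and $\kappa<4$. So \eqref{gap} gives $r_k\ge F_0/C$ and $F_0/C\le F_k\le CF_0$. It follows that $h_k\ge1/C$ and $F_k'=pF_k/(f_k+c)\ge F_0/(C_pc)$. After enlarging $C_p$, \eqref{norm} gives
\[
\sum_{k\ge0}\|g_k\|^2=\sum_{k\ge0}\frac{r_k-r_{k+1}}{h_kF_k'}\le C_pc .
\]
At most $C_pc/\epsilon$ terms of this series can be as large as $\epsilon$.
\end{proof}

For the logarithmic energy the dependence on $c$ is superlinear.

\begin{theorem}[Complexity of ALEGD]\label{rate}
Let $\hat F(s)=\log(s+1)$ and $2<\kappa<4$. There is $c_0=c_0(\kappa)$ such that, for $c\ge\max\{c_0,\Delta\}$ and $0<\epsilon\le\min\{1,2\Delta\}$,
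\[
\frac1C\cdot\frac{c^{\Gamma_1(\kappa)}\sqrt{\log c}}\epsilon\le\mathcal T_\epsilon\le C\cdot\frac{c^{\Gamma_1(\kappa)}\sqrt{\log c}}\epsilon .
\]
The lower bound also holds for $\kappa\ge4$.
\end{theorem}
\begin{proof}
We have $c\le S\le3c$, so the lower bound is Lemma \ref{example}(2).

For the upper bound, note that $\hat F(c)\ge\ell-\log2$. Since $\kappa<4$ and $\ell$ is large, \eqref{gap} gives $r_k\ge\ell/C$ and $\ell/C\le F_k\le C\ell$. Hence $1/C\le h_k\le C$ and $r_k-r_{k+1}\le C$. Using \eqref{envelope} and the Lipschitz continuity of $\varphi$, we find
\[
\sum_{k\ge0}\|g_k\|^2=\sum_{k\ge0}\frac{s_k(r_k-r_{k+1})}{h_k}\le C\int_0^\ell e^{\ell\varphi(r/\ell)}\,dr=C\ell\int_0^1e^{\ell\varphi(\rho)}\,d\rho .
\]
Let $\bar\rho=H^{-1}(2)$. The function $\Lambda_1(h)$ has the sign of $h-2$ and satisfies $|\Lambda_1(h)|\ge|h-2|/4$. Also $H'\ge1/C$. Integrating $\varphi'=-\Lambda_1(H)$ from $\bar\rho$ gives $\varphi(\rho)\le\Gamma_1-(\rho-\bar\rho)^2/C$. Consequently
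\[
\sum_{k\ge0}\|g_k\|^2\le C\ell\,e^{\Gamma_1\ell}\int_{\mathbb R}e^{-\ell\tau^2/C}\,d\tau\le CS^{\Gamma_1}\sqrt\ell .
\]
Dividing by $\epsilon$ bounds the number of iterates with $\|g_k\|^2\ge\epsilon$.
\end{proof}

\begin{remark}
The condition $\kappa>2$ is essential. For ALEGD with $\kappa<2$ and large $c\ge\Delta$, estimate \eqref{gap} keeps all $h_k$ in a compact subinterval of $(0,2)$. The descent lemma then gives $\mathcal T_\epsilon\le C\Delta/\epsilon$. For $\kappa>2$, in contrast, the slow examples start within $\epsilon/2$ of the infimum of $f$, so their entire cost is created by the climb.
\end{remark}

\section{Discussion}\label{sec:disc}
A large shift lets gAEGD converge with base steps between $2/L$ and $4/L$, and we have determined the worst-case price for the energies used in \cite{FL}. For power energies the iteration count is linear in $c$, and no admissible energy does better. For the logarithmic energy, the exponent $1+\kappa/4$ in \eqref{old} can be lowered exactly to $\Gamma_1(\kappa)$, with a remaining factor $\sqrt{\log c}$.

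Feng and Liu leave open how the energy function should be chosen. Our results give one criterion: in this range of steps and for large $c$, power energies have the optimal worst-case order and the logarithm does not. This is a statement about worst cases, and it is compatible with the good performance of ALEGD on their test problems.

The results have several limits. They concern the scalar method with $r_0=F_0$. If $r_0$ is instead held fixed while $c\to\infty$, all steps eventually fall below $2/L$ and there is no overshoot. The examples are non-convex and their dimension grows with the length of the run, so smaller exponents may hold for convex objectives or in fixed dimension. Finally, for energies other than the logarithm, we have identified the exact overshoot factor only for runs with small gradients.

\end{document}
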